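# Two Stage Interval Time Minimizing Transportation Problem with Random Availabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Two Stage Interval Time Minimizing Transportation Problem is studied when the availabilities are random and become known only after the first shipment. The aim is to minimize the Stage-I time plus the expected Stage-II time. The product is divisible and all times are positive. The availabilities come from the uniform distribution on a polytope; independent uniform availabilities in given intervals are the basic example.

The objective is not convex, and it can be dominated by exponentially rare events. Nevertheless, if the times satisfy the triangle inequality or have polynomially bounded ratios, a randomized algorithm finds a $(1+\varepsilon)$-optimal plan in time $2^{O(1/\sqrt\varepsilon)}$ times a polynomial. Under the randomized Gap Exponential Time Hypothesis, the order $1/\sqrt\varepsilon$ of the exponent is optimal, even for independent intervals. Approximation within any constant factor becomes NP-hard if the condition on the times is dropped, or if the polytope is replaced by a finite list of scenarios.

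**Keywords:** Time Minimizing Transportation Problem, Stochastic Programming, Non-Convex Optimization, Approximation Scheme, Log-Concavity.

## Introduction

In the time minimizing transportation problem (TMTP), a product is sent from sources $I=\{1,\dots,m\}$ to destinations $J=\{1,\dots,n\}$ along routes that operate in parallel. A schedule $X$ takes the time
$$T(X)=\max\{t_{ij}:x_{ij}>0\},$$
which is to be minimized (Hammer, 1969), (Garfinkel and Rao, 1971).

Sonia, Malhotra and Puri (2004) introduced a two stage version, in which the availability at source $i$ lies in an interval $[a_i,a_i']$. The quantity $a_i$ leaves at once, a second shipment completes the demands, and the sum of the two times is minimized. They solved this problem in polynomial time. Later work treats capacities (Xie and Li, 2022), demands for each stage (Zhou and Xie, 2026) and many stages (Paladugu and Khurana, 2026).

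These models are deterministic. In the interval model, the planner may count on any quantity up to $a_i'$. If the interval describes uncertain production, however, Stage-I has to be chosen before the availability is known. That problem is the subject of this paper.

The closest earlier work is by El Housni, Goyal, Hanguir and Stein (2021). They study two stage bottleneck matching in a metric space, mainly against the worst scenario. For the expected bottleneck they give hardness results and treat special settings.

Approximation schemes for two stage stochastic linear programs (Shmoys and Swamy, 2006) rely on a convex recourse cost, which a bottleneck time is not. The probability of meeting one fixed deadline is log-concave (Prékopa, 1973), and constraints on such a probability can be handled by random walks (Kannan, Mount and Tayur, 1995). An expected time involves the sum of these probabilities over all deadlines, and this sum can have several local optima.

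The following results are proved, for a divisible product and positive times.

1. Let the availabilities come from the uniform distribution on a polytope. Let the times satisfy the triangle inequality or have polynomially bounded ratios. Then there is a randomized approximation scheme with running time $2^{O(1/\sqrt\varepsilon)}$ times a polynomial (Theorem 6).
2. Under the randomized Gap Exponential Time Hypothesis, $2^{o(1/\sqrt\varepsilon)}$ is impossible, even for independent uniform availabilities and times in $[1,3]$ (Theorem 7).
3. For unrestricted times, approximation within $2^{m+n}$ is NP-hard (Theorem 8). For a finite list of scenarios, every constant factor is NP-hard, even under the triangle inequality (Theorem 9).

To my knowledge, no approximation guarantee was known for the problem in the first item. The third item shows that replacing the distribution by sampled scenarios leads into a much harder class of problems. The method proposed here makes the scenarios variables of one large polytope and reads the plan off a random point of it.

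Several ingredients have precedents. Replicating random variables to sharpen a marginal density is used by Doucet, Godsill and Robert (2002) and, for recourse problems, by Ekin, Polson and Soyer (2014). Kalai and Vempala (2006) analyse convex minimization by sampling. Theorem 2 uses adaptive subdivision in the manner of Birman and Solomjak (1967). Huang and Li (2015) use clusters of threshold graphs to estimate expectations governed by rare events. Here the rare events must also be divided into convex pieces, chosen before the plan is known.

The next section develops the theory. The algorithm, a numerical illustration and concluding remarks follow.

## Theoretical Development

### Mathematical Formulation

The data are rational numbers $a_i\ge0$, $b_j\ge0$ and $t_{ij}>0$, with $B=\sum_j b_j-\sum_i a_i>0$. Put $N=m+n$ and $\rho=t_{\max}/t_{\min}$. An empty schedule takes time $0$.

The times are called *metric* if they satisfy the triangle inequality in its bipartite form,
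$$t_{ij}\le t_{ij'}+t_{i'j'}+t_{i'j}\qquad(i,i'\in I,\ j,j'\in J).$$
By induction, $t_{ij}$ is then at most the length of any path of routes joining $i$ to $j$.

A *plan* is a Stage-I schedule $Y\ge0$ with $\sum_j y_{ij}=a_i$ and $\sum_i y_{ij}\le b_j$. Its time is $T_1(Y)$. It leaves the residual demands $r_j=b_j-\sum_i y_{ij}$, whose sum is $B$.

Let $U\subset\mathbb R^d_{\ge0}$, $d\ge m$, be a nonempty polytope given by rational inequalities. A point $u$ is drawn from the uniform distribution $\mu$ on $U$, volume being taken in the affine hull. Source $i$ then has the further quantity $u_i$. Any coordinates beyond the first $m$ only serve to shape the distribution. For $V\subseteq I\cup J$ write
$$u(V)=\sum_{i\in V\cap I}u_i,\qquad r(V)=\sum_{j\in V\cap J}r_j .$$

Stage-II ships as much as possible. Its time $T_2(r,u)$ is the least $T(Z)$ subject to
$$Z\ge0,\quad \sum_j z_{ij}\le u_i,\quad \sum_i z_{ij}\le r_j,\quad \sum_{i,j}z_{ij}=\min\{u(I),B\}.\tag{1}$$
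The problem is
$$\mathrm{OPT}=\min_Y F(Y),\qquad F(Y)=T_1(Y)+\mathbb E\,T_2(r,u).\tag{P}$$

Both times are lower semicontinuous in $Y$. By Fatou's lemma so is $F$, and the minimum is attained.

The box $U=\prod_i[0,a_i'-a_i]$, with $a_i\le a_i'$, is the case of *independent intervals*. The single point $U=\{a'-a\}$ gives the problem of Sonia, Malhotra and Puri. If $u(I)$ vanishes on $U$, then (P) is an ordinary TMTP. This case is excluded, so $T_2\ge t_{\min}$ almost surely.

If $u(I)-B$ takes both signs on $U$, the hyperplane $u(I)=B$ divides $U$ into two *halves*. Otherwise $U$ itself is the only half. A *cell* is a polytope that lies in a half and has the dimension of $U$. For a cell $C$ put
$$p_{C,\tau}(r)=\Pr[\,T_2(r,u)\le\tau\mid u\in C\,].$$

**Theorem 1** The pairs $(r,u)$ with $r\ge0$, $r(J)=B$, $u\in C$ and $T_2(r,u)\le\tau$ form a polytope. The function $\ln(1/p_{C,\tau}(r))$, with values in $[0,\infty]$, is convex in $r$.

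*Proof* On a half, $\min\{u(I),B\}$ is affine. The set is therefore the projection of the linear system (1), with $z_{ij}=0$ whenever $t_{ij}>\tau$. The number $p_{C,\tau}(r)$ is proportional to the volume of its section at $r$. This volume is log-concave by the Brunn–Minkowski inequality. ■

The following consequence of the theorem of Dyer, Frieze and Kannan (1991) will be used. Let a polytope $Q$ be given as the projection of a bounded rational linear system. In randomized time polynomial in its encoding length, $1/\delta$ and the logarithm of the inverse failure probability, one can

- **(V1)** estimate the volume of $Q$, in rational coordinates on its affine hull, within a factor $1\pm\delta$;
- **(V2)** produce a random rational parallelotope in that affine hull, such that a uniform point of the parallelotope is within total variation distance $\delta$ of a uniform point of $Q$.

The affine hull and the required inner and outer balls are found by linear programming (Grötschel, Lovász and Schrijver, 1988). Statement (V2) follows from (V1) in the usual way. Bisect an enclosing cube repeatedly, choosing each side in proportion to the estimated volume of its part of $Q$. After polynomially many bisections, the cubes meeting the boundary have negligible total volume.

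All volume estimates below are amplified so that, with probability at least $0.99$, none fails. The proofs assume this event. A run that exceeds the time bound proved below is stopped.

### Solution Strategy

The expected time is an integral of terms $1-p$ with $p$ log-concave. For $p,\pi\in[0,1]$ define
$$g(p,\pi)=1-\pi+\pi\ln(\pi/p),\qquad g(p,0)=1,$$
with $g(0,\pi)=\infty$ for $\pi>0$. For fixed $\pi$, Theorem 1 makes $g(p_{C,\tau}(r),\pi)$ convex in $r$.

Fix a power of two $\eta\le1/4$, eventually of order $\sqrt\varepsilon$. Then
$$g(p,\pi)\ge1-p,\tag{2}$$
$$g(p,\pi)\le1-p+3(\sqrt p-\sqrt\pi)^2\quad\text{if }\pi\le p,\tag{3}$$
$$g(p,1)\le(1+2\eta^2)(1-p)\quad\text{if }p\ge1-\eta^2.\tag{4}$$

Inequality (2) follows from $\ln x\ge1-1/x$, and (4) from $\ln(1/p)\le(1-p)/p$. Inequality (3) is clear if $\pi=0$. Otherwise put $s=\sqrt{\pi/p}$ and use $\ln s\le s-1$:
$$g(p,\pi)-(1-p)=p(1-s^2+2s^2\ln s)\le p(1-s)^2(1+2s)\le3p(1-s)^2.$$

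Thus a guess $\pi$ of the optimal success probabilities gives a convex upper bound whose error is quadratic in the error of the guess. The next theorem shows that few guesses are needed.

**Theorem 2** In time $2^{O(1/\eta)}$ one can list a family of step functions $\pi:[0,\infty)\to\{0\}\cup[\eta^2,1]$, called *profiles*, with the following properties. Each has $O(1/\eta)$ steps and equals $1$ on $[\eta^{-2},\infty)$. For every nondecreasing $P:[0,\infty)\to[0,1]$ with $\int_0^\infty(1-P)\le1$, some profile satisfies
$$\pi\le P\ \text{ on }[0,\eta^{-2}),\qquad \int_0^{\eta^{-2}}(\sqrt P-\sqrt\pi)^2=O(\eta^2).\tag{5}$$

*Proof* The function $h=1-\sqrt P$ is nonincreasing and $\int h\le1$. Starting from $[0,\eta^{-2})$, bisect an interval $[\alpha,\beta)$ whenever
$$(\beta-\alpha)\,(h(\alpha)-h(\beta))^2>\eta^3 .$$

Suppose that $k$ intervals of length $\ell$ are bisected. Across each of them $h$ drops by more than $\theta=(\eta^3/\ell)^{1/2}$, so $k\theta\le1$. On the $i$-th of them from the right, $h\ge(i-1)\theta$, so $\theta\ell\,k(k-1)/2\le1$. Hence
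$$k\le\eta^{-1}(\ell/\eta)^{1/2}\qquad\text{and}\qquad k\le1+\sqrt2\,\eta^{-1}(\eta/\ell)^{1/4}.$$
Sum the first bound over the dyadic lengths $\ell\le\eta$, and the second over $\eta<\ell\le\eta^{-2}$. This gives $O(1/\eta)$ bisections in all.

On a final interval $[\alpha,\beta)$, let $j$ be the least nonnegative integer with $(j\eta)^2\ge h(\alpha)$, and put $\pi=(1-(j\eta)^2)^2$. Then $\pi\le P$ there, and $\pi$ is zero or at least $\eta^2$. With $\Delta=h(\alpha)-h(\beta)$, every point of the interval satisfies
$$\sqrt P-\sqrt\pi\le(\sqrt{h+\Delta}+\eta)^2-h\le2\Delta+2\eta\sqrt h+2\eta^2.$$
The square of the right side is at most $12(\Delta^2+\eta^2h+\eta^4)$. Over $[0,\eta^{-2})$ these three terms integrate to at most $O(1/\eta)\cdot\eta^3$, $\eta^2$ and $\eta^2$. This proves (5).

The profile is described by a binary tree with $O(1/\eta)$ nodes and a nonincreasing sequence of $O(1/\eta)$ integers from $[0,1/\eta]$. There are $2^{O(1/\eta)}$ such descriptions, and all of them are listed. ■

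### Procedure

For each half $H$, first compute $\hat\mu(H)\in[\mu(H)/2,\mu(H)]$. A *guess* consists of

- a Stage-I time $\tau\in\{0\}\cup\{t_{ij}\}$;
- a scale $\lambda\in\{t_{\min},2t_{\min},4t_{\min},\dots\}$ with $\lambda\le2t_{\max}$;
- a profile $\pi_H$ for each half $H$.

Put $\lambda_H=\lambda/\hat\mu(H)$, so that $\lambda\le\mu(H)\lambda_H\le2\lambda$.

For each half, divide $[0,t_{\max})$ at the times $t_{ij}$, at the steps of the function $x\mapsto\pi_H(x/\lambda_H)$, and at $\lambda_H/\eta^2$. Let $L=[\alpha,\beta)$ be one of the resulting intervals. Since $T_2$ takes no value in $(\alpha,\beta)$,
$$\mathbb E\,T_2(r,u)=\sum_H\sum_L|L|\,\mu(H)\,\bigl(1-p_{H,\alpha}(r)\bigr).\tag{6}$$

Call $L$ *long* if the times are metric and $|L|\ge4N^2\lambda_H/\eta^2$, and *short* otherwise. A long interval lies beyond $\lambda_H/\eta^2$. Its coefficient in (6) may be exponentially larger than $\lambda$, and the following construction removes this difficulty.

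**Cells of an interval.** A short interval receives the single cell $H$. For a long interval put
$$q=\frac{N\lambda_H}{\eta^2|L|}\le\frac1{4N}.$$
Let $V_1,\dots,V_c$ be the connected components of the graph on $I\cup J$ formed by the routes with $t_{ij}<\beta/N$. Let $\sigma=1$ if $u(I)\le B$ on $H$, and $\sigma=-1$ otherwise. Starting with $H_0=H$, do the following for $l=1,\dots,c$.

- If $\sigma u(V_l)$ is constant on $U$, let $\theta_l$ be its value and put $H_l=H_{l-1}$.
- Otherwise choose a rational $\theta_l$ such that the cell $C_l=\{u\in H_{l-1}:\sigma u(V_l)\ge\theta_l\}$ has $q\le\mu(C_l)/\mu(H)\le2q$. Put $H_l=\{u\in H_{l-1}:\sigma u(V_l)\le\theta_l\}$.

The choice is possible, because at least $1-2qN\ge1/2$ of $H$ always remains. It is made by binary search with (V1). The density of a nonconstant linear function on $H$ is at most $d$ divided by the length of its range. Polynomially many bits therefore suffice, uniformly in $l$.

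A residual vector $r$ is *admissible* if it is left by a plan with $T_1(Y)\le\tau$ and satisfies
$$\sigma r(V_l)\ge\theta_l\tag{7}$$
for all halves, all long intervals and all $l$. The admissible vectors form a polytope.

**The convex bound.** A *term* $e$ consists of a half $H$, one of its intervals $L=[\alpha,\beta)$, and one of the cells $C$ of that interval. Let $\nu$ be the number of terms, so that $\nu=O(N(mn+1/\eta))$. Put
$$c_e=|L|\,\mu(C),\qquad p_e=p_{C,\alpha},\qquad \pi_e=\pi_H(\alpha/\lambda_H),$$
$$G(r)=\sum_e c_e\,g(p_e(r),\pi_e).$$

**The polytope to be sampled.** Let $\kappa=\eta^3\lambda/(n+\nu)$. For each term with $\pi_e>0$, use (V1) to find an integer $k_e$ with
$$c_e\pi_e/\kappa\le k_e\le c_e\pi_e/\kappa+2.$$
A point of $Q$ consists of an admissible $r$ and, for each such term, $k_e$ points $u$ of its cell, each satisfying $T_2(r,u)\le\alpha$. By Theorem 1, $Q$ is a polytope.

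If $Q$ is nonempty, apply (V2) with $\delta=0.01$ and take the $r$-part of the centre of the parallelotope. If it is admissible, a plan of time at most $\tau$ that leaves it is the *candidate* of the guess.

The next four theorems justify this procedure.

**Theorem 3** For every guess, $c_e\le8N^2\lambda/\eta^2$ if the times are metric, and $c_e\le\rho\lambda$ otherwise. Every admissible $r$ satisfies
$$\mathbb E\,T_2(r,u)=\sum_e c_e(1-p_e(r))\le G(r).\tag{8}$$

*Proof* For metric times, a short interval has $c_e\le4N^2\lambda_H\mu(H)/\eta^2\le8N^2\lambda/\eta^2$. A long one has $c_e\le2q|L|\mu(H)\le4N\lambda/\eta^2$. For other times, $c_e\le t_{\max}\le\rho\lambda$.

Consider a long interval. A source and a destination in the same component are joined by fewer than $N$ routes, each shorter than $\beta/N$. Their own route thus has time less than $\beta$, and so at most $\alpha$.

Let $u\in H_c$. By (7), $\sigma u(V_l)\le\sigma r(V_l)$ for every $l$. If $\sigma=1$, each component can place all its supply internally. If $\sigma=-1$, each can meet all its demand internally. In both cases $T_2(r,u)\le\alpha$.

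So the event $T_2>\alpha$ in $H$ is confined to the cells $C_l$, which overlap only in null sets. Substitution in (6) gives the equality in (8). The inequality is (2). ■

Fix an optimal plan $Y^*$ with residual vector $r^*$, and put $E^*=\mathbb E\,T_2(r^*,u)$. Call a guess *right* if

- $\tau=T_1(Y^*)$ and $E^*\le\lambda\le2E^*$;
- each $\pi_H$ satisfies (5) for the function $P_H(x)=p_{H,\lambda_Hx}(r^*)$.

A right guess exists by Theorem 2, since
$$\int_0^\infty(1-P_H)=\frac{\mathbb E[T_2(r^*,u)\mid H]}{\lambda_H}\le\frac{E^*}{\mu(H)\lambda_H}\le1.\tag{9}$$

**Theorem 4** For a right guess, $r^*$ is admissible, $p_e(r^*)\ge\eta^2$ whenever $\pi_e>0$, and
$$G(r^*)\le E^*+O(\eta^2\lambda).$$

*Proof* Consider a long interval. If $\sigma u(V_l)>\sigma r^*(V_l)$, Stage-II must use a route between two components, so $T_2\ge\beta/N$. By (9) and Markov's inequality, the conditional probability of this in $H$ is at most $N\lambda_H/\beta\le\eta^2q$.

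If (7) failed at $r^*$, this event would contain $C_l$, or all of $H$ in the constant case. Its conditional probability would then be at least $q$. Hence $r^*$ is admissible.

For any interval, Markov's inequality also gives
$$\Pr[T_2(r^*,u)>\alpha\mid H]=\Pr[T_2(r^*,u)\ge\beta\mid H]\le\lambda_H/\beta .$$
Suppose that $\alpha\ge\lambda_H/\eta^2$, so that $\pi_e=1$. The last bound is at most $\eta^2$ for a short interval and at most $\eta^2q$ for a long one. In both cases $p_e(r^*)\ge1-\eta^2$. By (4) and (8), these terms contribute at most $2\eta^2E^*$ to $G(r^*)-E^*$.

All other intervals are short, and their terms have $\pi_e\le p_e(r^*)$ by (5). In particular $p_e(r^*)\ge\eta^2$ if $\pi_e>0$. By (3) and (5), their contribution is at most
$$3\sum_H\mu(H)\lambda_H\int_0^{\eta^{-2}}(\sqrt{P_H}-\sqrt{\pi_H})^2=O(\eta^2\lambda).\qquad■$$

**Theorem 5** With probability at least $0.95$, a right guess yields a candidate, and its residual vector satisfies $G(r)\le G(r^*)+O(\eta^2\lambda)$.

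*Proof* Summing over the terms with $\pi_e>0$, put
$$\Psi(r)=\sum c_e\pi_e\ln\frac1{p_e(r)},\qquad \Phi(r)=\sum k_e\ln\frac1{p_e(r)} .$$
Both functions are convex, and $G-\Psi$ is constant. The choice of $k_e$ and Theorem 4 give
$$\Psi\le\kappa\Phi,\qquad \kappa\Phi(r^*)\le\Psi(r^*)+4\kappa\nu\ln(1/\eta).\tag{10}$$

Let $R$ be the projection of $Q$ to the $r$-coordinates. By Theorem 4, the section of $Q$ at $r^*$ has full dimension in the product of the copies of $\operatorname{aff}U$. So $\operatorname{aff}Q$ is the product of $\operatorname{aff}R$ with these copies. By Fubini's theorem, the $r$-part of a uniform point of $Q$ has density on $R$ proportional to $\prod p_e^{k_e}=e^{-\Phi}$.

The map $r\mapsto(r+r^*)/2$ sends $R$ into itself, and $\dim R\le n$. Convexity gives
$$\int_Re^{-\Phi}\ge2^{-n}\int_Re^{-\Phi((r+r^*)/2)}\,dr\ge2^{-n}e^{-\Phi(r^*)/2}\int_Re^{-\Phi/2}.$$
Thus $\mathbb E\,e^{(\Phi(r)-\Phi(r^*))/2}\le2^n$. By Markov's inequality, the convex set
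$$Q'=\{\text{points of }Q:\ \Phi(r)\le\Phi(r^*)+2n+10\}$$
contains more than $0.99$ of the volume of $Q$.

A uniform point of the random parallelotope therefore misses $Q'$ with probability at most $0.02$. So with probability at least $0.96$, more than half of the parallelotope lies in $Q'$. In that case $Q'$ contains two points symmetric about the centre, and hence the centre itself. By (10), its $r$-part satisfies
$$\Psi(r)-\Psi(r^*)\le\kappa\bigl(2n+10+4\nu\ln(1/\eta)\bigr)=O(\eta^2\lambda).\qquad■$$

**Theorem 6** Let $0<\varepsilon<1$. A randomized algorithm finds, with probability at least $0.9$, a rational plan for (P) with
$$F(Y)\le(1+\varepsilon)\,\mathrm{OPT}.$$
For metric times its running time is $2^{O(1/\sqrt\varepsilon)}$ times a polynomial in the input length. For other times it is $2^{O(1/\sqrt\varepsilon)}$ times a polynomial in the input length and $\rho$.

*Proof* Run the procedure for every guess. There are $O(mn\log(2\rho))\cdot2^{O(1/\eta)}$ guesses. By Theorem 3, every $c_e/\kappa$ is polynomially bounded in $N$ and $1/\eta$, and also in $\rho$ in the non-metric case. So the integers $k_e$ can be found, and $Q$ written down and sampled, in polynomial time.

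For each candidate, estimate the sum in (8) within $\pm\eta^2\lambda$. This takes polynomial time, because $\mu(C)$ and $p_e(r)$ are ratios of volumes and $c_e/\lambda$ is polynomially bounded. Define the *score* of the candidate as $T_1(Y)$ plus this estimate plus $\eta^2\lambda$. For every guess, right or not, the score lies between $F(Y)$ and $F(Y)+2\eta^2\lambda$.

Return a candidate of least score. By Theorems 3, 4 and 5, with the stated probability its value is at most
$$T_1(Y^*)+E^*+O(\eta^2E^*)\le(1+O(\eta^2))\,\mathrm{OPT}.$$
Take $\eta$ to be a sufficiently small power of two of order $\sqrt\varepsilon$. ■

**Remark** Suppose that $u$ has density proportional to $e^{-\varphi}$ on $U$. Here $\varphi$ is a maximum of given affine functions, with $0\le\varphi\le D$ and $D\ge1$. Add $s=\lceil2D^2/\varepsilon\rceil$ coordinates, each ranging over $[0,1-\varphi(u)/s]$. The uniform distribution on the new polytope gives $u$ a density proportional to $(1-\varphi/s)^s$, which is within a factor $e^{\varepsilon/2}$ of $e^{-\varphi}$. Theorem 6 thus covers these distributions too, in time that is also polynomial in $D$.

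### Limits of Approximation

The randomized Gap Exponential Time Hypothesis (Gap-ETH) is the following statement (Dinur, 2016), (Manurangsi and Raghavendra, 2017). For some constant $\gamma_0>0$, no randomized algorithm of running time $2^{o(s)}$ distinguishes satisfiable 3-CNF formulas with $s$ clauses from those in which every assignment violates at least $\gamma_0s$ clauses.

The standard reductions to maximum cut have linear size (Papadimitriou and Yannakakis, 1991). So Gap-ETH implies that, for some $\gamma>0$, the maximum cut of a multigraph with edge set $E$ cannot be estimated within $\gamma|E|$ in randomized time $2^{o(|E|)}$.

**Theorem 7** Consider (P) with independent intervals and all times in $[1,3]$. Such times are metric. Under Gap-ETH, no randomized approximation scheme for these instances runs in time $2^{o(1/\sqrt\varepsilon)}$ times a polynomial. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none runs in time polynomial in the input length and $1/\varepsilon$.

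*Proof* Take a loopless multigraph without isolated vertices, with edge set $E$ and maximum cut $\mathrm{mc}$. Let $K=2|E|$. List both orientations of all edges as $(v_k,w_k)$, $k=1,\dots,K$, and let $v_{K+1}=w_{K+1}$ be any vertex. Put
$$\delta=\frac1{4K},\qquad M=1000K^3,\qquad \Delta_k=c\,e^{2\delta(K+1-k)}.$$
Here $c$ is chosen so that $\sum_{k=1}^K\Delta_k=1$, and hence $c\ge1/(2K)$. Choose rationals $1=\tau_1<\dots<\tau_{K+1}=2$ with each $\tau_{k+1}-\tau_k$ within $1/(KM)$ of $\Delta_k$.

*The instance.* A *block* is a set of $M$ destinations, each of demand $1/M$. Each vertex $v$ has positive blocks $D^+_{v,i}$ and negative blocks $D^-_{v,i}$, with $i$ taken modulo $4K$. For $k=1,\dots,K$, give *level* $k$ to four blocks not chosen before: a positive block of $v_k$, a negative block of $w_k$, a negative block of $v_{k+1}$ and a positive block of $w_{k+1}$.

One further destination, the *dump*, can absorb all supplies. There are three kinds of source.

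- For each $v,i$, a source with $a=a'=1$. Its time is $1$ to $D^+_{v,i}\cup D^-_{v,i}$ and $3$ elsewhere.
- For each $v,i$, a *link* with interval $[0,1]$. Its time is $1$ to $D^-_{v,i}\cup D^+_{v,i+1}$ and $2$ elsewhere.
- For each destination $j$ in a block of level $k$, a *probe* with interval $[0,1/\delta]$. It has a private destination of demand $1/\delta-1/M$. Its time is $1$ to that destination and to $j$, $\tau_{k+1}$ to the dump, and $2$ elsewhere.

Almost surely $1\le T_2\le2$. Plans with $T_1=3$ thus have $F\ge4$, while plans with $T_1=1$ have $F\le3$. Consider a plan of the second kind. It sends some $x_{v,i}\in[0,1]$ to $D^+_{v,i}$ and $1-x_{v,i}$ to $D^-_{v,i}$. Let $f_j$ be the amount it sends to $j$, and let $s_k$ be the total it sends to blocks of level at least $k$.

*The value of a plan.* At the deadline $\tau_k$, $k\le K$, probes of level below $k$ can use the dump. Call the other probes active. The *excess* of a probe is the amount that does not fit into its private destination. The deadline can be met exactly when both of the following hold.

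1. Each active probe has supply at most $1/\delta-f_j$.
2. For each link, its supply plus the excesses of the active probes in its two blocks is at most $1+x_{v,i}-x_{v,i+1}$.

An excess is at most $1/M$, and it is positive with probability $\delta/M$. There are $4KM$ probes, so the expected total excess is at most $1/M$. Link supplies have density at most $1$ and are independent of the probes. Omitting the excesses from the second condition therefore changes the probability by at most $1/M$.

After this omission all the conditions are independent. The first has probability $\prod(1-\delta f_j)$, which differs from $e^{-\delta s_k}$ by at most $\sum(\delta f_j)^2\le1/M$. Now
$$\mathbb E\,T_2=2-\sum_{k=1}^K(\tau_{k+1}-\tau_k)\Pr[T_2\le\tau_k].$$
It follows that $|F(Y)-(3-\Gamma(Y))|\le3/M$, where
$$\Gamma(Y)=\prod_{v,i}\bigl(1-(x_{v,i+1}-x_{v,i})_+\bigr)\cdot\sum_{k=1}^K\Delta_ke^{-\delta s_k}.$$

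*Maximizing $\Gamma$.* Let $z=\sum_{v,i}(x_{v,i+1}-x_{v,i})_+$. The product in $\Gamma$ is at most $e^{-z}$. Replace every $x_{v,i}$ by $x_v=x_{v,1}$. As the indices are cyclic, each variable changes by at most $z$. So each $\delta s_k$ changes by at most $4K\delta z=z$, while the product becomes $1$. Hence $\Gamma$ does not decrease.

After the replacement, the contributions of the levels telescope to
$$s_k=2(K+1-k)+x_{v_k}-x_{w_k}.$$
Therefore
$$\Gamma=2c\sum_{vw\in E}\cosh\bigl(\delta(x_v-x_w)\bigr).$$
This convex function has its maximum at a vertex of the cube. Thus
$$\max\Gamma=cK+2c(\cosh\delta-1)\,\mathrm{mc},\qquad 2c(\cosh\delta-1)\ge\frac1{32K^3}.$$

*Conclusion.* For $\varepsilon<1/3$, a $(1+\varepsilon)$-optimal plan has $T_1=1$ and $\Gamma(Y)\ge\max\Gamma-3\varepsilon-6/M$. Evaluating $\Gamma(Y)$ then gives $\mathrm{mc}$ within $96\varepsilon K^3+0.2$. The instance has size polynomial in $K$. The first claim follows with $\varepsilon=\gamma/(400K^2)$. The second follows with $\varepsilon=1/(1000K^3)$, which determines $\mathrm{mc}$ exactly. ■

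**Theorem 8** With independent intervals and unrestricted positive times, it is NP-hard to find a plan within a factor $A=2^{m+n}$ of the optimum.

*Proof* The reduction is from the problem of deciding whether a simple graph with $s$ edges has a $k$-clique. Assume $k\ge4$ and $h=\binom k2\le s$. Put
$$W=6A^2\,2^sh^h,\qquad \Theta=1+2^{-s}W^{h+1}.$$
These numbers have polynomially many bits.

Each vertex is a destination of demand $(h-1)/k$. There are also a common destination of demand $s$ and a dump that can absorb all supplies. Each edge is a source with interval $[0,W]$ and a private destination of demand $W-1$. Its time is $1$ to that destination, to its two ends and to the common destination, and $\Theta$ elsewhere. A last source has $a=a'=s$, time $1$ to the common destination and time $4A$ elsewhere.

Let $Y_0$ be the plan that fills the common destination. Every other plan has $F\ge4A$, and the plan that ships to the dump has $F=4A+1$. Also $F(Y_0)=2+(\Theta-1)\phi$, where $\phi$ is the probability that the excesses of the edges cannot be placed at their ends. Each excess is at most $1$ and is positive with probability $1/W$.

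Suppose there is no $k$-clique. Then a set of at most $h$ edges that spans $v$ vertices has at most $v(h-1)/k$ edges. This is checked directly in the cases $v<k$, $v=k$ and $v>k$. By Hall's theorem, failure needs more than $h$ positive excesses. So $\phi\le2^sW^{-h-1}$ and $F(Y_0)\le3$.

Suppose there is a $k$-clique. With probability $(hW)^{-h}$, all its edges have excess above $1-1/h$. Their total then exceeds the demand $h-1$ of its vertices. So $F(Y_0)>6A^2>A(4A+1)$.

Thus an $A$-approximate plan equals $Y_0$ exactly when there is no $k$-clique. ■

The last theorem uses a result of Dinur and Safra (2004). Consider a conjunction of clauses, each of which is a disjunction of conjunctions of unnegated variables. For every fixed $\zeta>0$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{\log^{1-\zeta}\ell}$, where $\ell$ is the formula length. Friemel, Hoitz, Keldenich and Schmidt (2026) prove related hardness for sums of bottlenecks in one matching.

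**Theorem 9** Let $\mu$ be replaced by the uniform distribution on a given finite list of vectors. Then for every fixed $\zeta>0$ it is NP-hard to approximate (P) within $2^{\log^{1-\zeta}N}$, even for metric times.

*Proof* Take such a formula with $s$ variables and optimum $k^*\ge1$. For each clause form a tree with a centre and, for each of its conjunctions, a leg with $s$ edges. Add an isolated dump that can absorb all supplies.

Every node is both a source and a destination. Centres have $(a,b)=(1,0)$, inner nodes have $(1,1)$ and leaves have $(0,1)$. The dump has no supply. The times $t_{ij}=1+\min\{s,\operatorname{dist}(i,j)\}$ are metric. The scenario of a variable puts one unit at each leaf whose conjunction contains that variable.

Given a satisfying assignment with $k^*$ true variables, choose one satisfied conjunction in each clause. Shift the supplies one step from the centre along its leg, and leave all other supplies in place. Then $T_1=2$, and the scenarios of false variables have $T_2\le1$. So $\mathrm{OPT}\le k^*+3$.

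Conversely, take any plan. If $T_1=s+1$, setting all variables true uses at most $F(Y)$ of them. Otherwise Stage-I stays within the trees. A tree with $g$ legs then has residual demand $g-1$, so one of its legs has residual demand below $1$. Every variable of that leg has a scenario with $T_2=s+1$. Hence the variables whose scenarios take time $s+1$ satisfy the formula, and there are at most $F(Y)$ of them.

An $A$-approximate plan thus gives a $4A$-approximate assignment. As $N$ is polynomial in the formula length and $\zeta$ is arbitrary, the theorem follows. ■

## Algorithm

**Step 1** Choose a sufficiently small power of two $\eta$ of order $\sqrt\varepsilon$. Find the halves of $U$, estimate their probabilities and list the profiles.

**Step 2** For the next guess, form the intervals, their cells and the inequalities (7).

**Step 3** Compute the integers $k_e$ and form $Q$. If $Q$ is empty, go to Step 5.

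**Step 4** Obtain $r$ from $Q$ by (V2). If $r$ is admissible, find a corresponding plan of time at most $\tau$ and record it with its score.

**Step 5** If a guess remains, go to Step 2. Otherwise return a recorded plan of least score. Once $u$ is known, solve Stage-II as an ordinary TMTP.

## Numerical Illustration

Consider the following instance with independent intervals. Its times lie in $[30,90]$ and are therefore metric.

| | $D_1$ | $D_2$ | $D_3$ | $a_i$ | $a_i'$ |
|---|---|---|---|---|---|
| $S_1$ | 30 | 30 | 90 | 1 | 1 |
| $S_2$ | 30 | 80 | 80 | 0 | 1 |
| $S_3$ | 30 | 80 | 80 | 0 | 1 |
| $S_4$ | 83 | 30 | 83 | 0 | 1 |
| $b_j$ | 1 | 1 | 3 | | |

Table 1

A plan that uses $D_3$ in Stage-I has $F\ge120$. Every other plan leaves $r=(x,1-x,3)$ for some $x\in[0,1]$. Then
$$\Pr[T_2\le30]=\tfrac12x^2(1-x),\qquad \Pr[T_2\le80]=1-x,$$
and
$$F=113-(1-x)(25x^2+3).$$
There is a local minimum of $110$ at $x=0$ and a local maximum at $x=1/15$. The global minimum is $108.2$, at $x=3/5$.

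At the optimum, the success probabilities on $[30,80)$ and $[80,83)$ are $9/125$ and $2/5$. For illustration, take these exact values as the guess. The weights $c_e\pi_e$ are then $3.6$ and $1.2$, so
$$G=\text{constant}-7.2\ln x-4.8\ln(1-x).$$
This convex function is least at $x=3/5$.

With multiplicities $300$ and $100$, a uniform point of $Q$ gives $x$ a density proportional to $x^{600}(1-x)^{400}$. Its mean is about $0.600$ and its standard deviation about $0.015$.

## Concluding Remarks

a. For metric times, Theorems 6 and 7 determine the order of the exponent in the best possible dependence on $\varepsilon$, assuming Gap-ETH. The square root has the same origin in both proofs: an error $\eta$ in the guessed probabilities affects the objective only to second order.

b. The triangle inequality is used only to construct the cells of the long intervals. For bounded $\rho$, the argument rests on the convexity in Theorem 1 and not on the network structure of the constraints.

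c. The polynomial in Theorem 6 has high degree, and no computational study has been made. The theorem concerns a divisible product. Integer plans with independent discrete availabilities, and problems with three or more stages, are not covered.
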